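# Zeno's Paradox in the FOCUS Toy Valley: Repulsion, Not Attraction, Doubles the Mean-Loss Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

The FOCUS optimizer adds to Signum a force of strength $\gamma$ toward the averaged parameters, in order to descend narrowing valleys. We determine how much this force can gain over $T$ steps in the rotated two-dimensional valley that motivated it. We assume scalar multiplicative noise, fixed positive momentum and no weight decay, with $|\gamma|$ below a noise-dependent threshold and different from one resonant value. We optimize over averaging windows of length at most $T^{1/3}$ and over bounded warm-up-and-decay learning rates, including adaptive ones. Up to logarithmic factors, the best mean loss is $-T^{1/3}$ for $\gamma\ge0$ and $-T^{2/3}$ for $\gamma<0$. The best final loss is $-T^{1/3}$ for Signum and for the recommended $\gamma=0.2$, and $-T$ under repulsion. In this model, the sign of the force decides the scaling law.

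## 1 Introduction

Pre-training a language model is expensive, so simple landscapes that can guide the design of optimizers are valuable. Liu, Liu and Gore [1] proposed a valley that sharpens as its floor descends. They designed FOCUS for this landscape by adding self-attraction to Signum [2], and they set aside the possibility of a repulsive force.

Their Appendix B describes a version of Zeno's paradox. Deeper parts of the valley call for shorter steps, and shorter steps slow the descent. They suggest that this conflict could produce scaling laws, but they do not derive an exponent. It is therefore unclear whether attraction, or a better schedule, can change the law.

We describe the mechanism and the model in Section 2 and state the theorems in Section 3. Under the assumptions of Section 2, tuning over admissible schedules and over $1/(1-\beta_2)\le T^{1/3}$ gives the following losses on the landscape of [1]. A tilde hides powers of $\log T$.

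| Force | Best mean loss | Best final loss |
|---|---|---|
| None (Signum) | $-\tilde\Theta(T^{1/3})$ | $-\tilde\Theta(T^{1/3})$ |
| Attraction | $-\tilde\Theta(T^{1/3})$ | $-\tilde\Theta(T^{1/3})$ if $1/\gamma\in\mathbb N$; never below $-\tilde O(T^{1/2})$ |
| Repulsion | $-\tilde\Theta(T^{2/3})$ | $-\Theta(T)$ |

The first two rows are a **lower bound** that makes Zeno's paradox quantitative. The last row is an **optimal construction** that passes this bound by reversing one sign. Both extend to sharpness growing like any power $k\ge2$ of the depth. Sections 4 and 5 discuss related works and limitations, and the appendices contain the proofs.

## 2 Methods

### 2.1 Picture of the dynamics

This subsection is heuristic. A sign step in the plane follows one of two diagonals. When the gradient is dominated by the walls, Signum bounces along one diagonal, which conserves the sum of the two parameters.

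Using the other diagonal requires the momentum across the valley to nearly cancel. At depth $u$, with sharpness $u^k$ and learning rate $\eta$, such a forward step has probability about $1/(u^k\eta)$. It gains a distance of about $\eta$. The speed is thus $u^{-k}$, independently of $\eta$, and the depth grows like $T^{1/(k+1)}$.

The averaged parameters lag behind an advancing optimizer, so attraction pulls it back. Repulsion pushes it forward, and this push maintains the lag. The optimizer then advances at speed $|\gamma|\eta$, even when the signs of the momentum almost never register the slope of the floor.

### 2.2 Toy model

Fix $a,c>0$, $k\ge2$ and $0<\phi<\pi/4$. For $\theta=(x,y)$, let

$$u=x\cos\phi+y\sin\phi,\qquad v=-x\sin\phi+y\cos\phi,$$

$$L(\theta)=W(\theta)-cu,\qquad W(\theta)=\tfrac a2|u|^kv^2 .$$

The landscape of [1] has $k=2$ and $\phi=\pi/6$.

The query at step $t$ returns $\xi_t\nabla L(\theta_t)$. The scalars $\xi_t$ are i.i.d. with mean one, a bounded density, and $\mathbb Ee^{s|\xi_1|}<\infty$ for some $s>0$. We write $\mathcal F_t=\sigma(\xi_1,\dots,\xi_t)$.

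### 2.3 FOCUS optimizer

Let $\beta_1\in(0,1)$, $\beta_2\in[0,1)$ and $\theta_1=m_0=0$. Without weight decay, FOCUS is

$$m_t=\beta_1m_{t-1}+\xi_t\nabla L(\theta_t),\qquad \hat\theta_t=\frac{1-\beta_2}{1-\beta_2^t}\sum_{j=1}^t\beta_2^{t-j}\theta_j,$$

$$\theta_{t+1}=\theta_t-\eta_t\big(\operatorname{sign}(m_t)+\gamma\operatorname{sign}(\theta_t-\hat\theta_t)\big).$$

We have rescaled $m_t$, which does not affect its sign. Zero weight decay is the choice that [1] finds best on this landscape.

Almost surely, neither coordinate of $m_t$ vanishes. The zero vector has sign zero. If exactly one coordinate of $\theta_t-\hat\theta_t$ vanishes, we give that coordinate the sign $+1$.

Throughout, we assume

$$|\gamma|<\mu:=\mathbb E\operatorname{sign}\Big(\sum_{j\ge0}\beta_1^j\xi_{j+1}\Big),\qquad |\gamma|\ne\tan(\pi/4-\phi).\tag{1}$$

The first condition says that the force is weaker than the mean sign step on a constant slope. For Gaussian noise with standard deviation $0<\sigma\le3$ and $\beta_1=0.9$, we have $\mu>0.85$. For $\phi=\pi/6$, the excluded value is about $0.268$. Thus $\gamma=\pm0.2$ satisfies (1) for Gaussian noise at every positive level scanned in [1].

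## 3 Convergence analysis

**Definition 3.1 (Admissible schedule).** A schedule is admissible if:

1. $\eta_t\in(0,1]$ is $\mathcal F_{t-1}$-measurable;
2. $\eta_{t+1}\le2\eta_t$;
3. along each run, $\eta_t$ is first nondecreasing and then nonincreasing.

This includes constant rates and linear warm-up followed by any decay. The schedule may depend on $T$, on the landscape and on the trajectory. We measure

$$L_{\rm mean}=\frac1T\sum_{t=1}^T\mathbb EL(\theta_t),\qquad L_{\rm final}=\mathbb EL(\theta_T).$$

Constants $C,\kappa>0$ and hidden constants may depend on $a,c,k,\phi,\beta_1,\gamma$ and the noise law. They never depend on $T$, $\beta_2$ or the schedule. All statements are for sufficiently large $T$.

Put $\gamma_*=\gamma\lfloor1/\gamma\rfloor$ for $\gamma>0$, and $\gamma_*=1$ for $\gamma=0$.

**Theorem 3.2 (Zeno bound).** *Let $\gamma\ge0$ satisfy (1). Every admissible schedule satisfies:*

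*(a)* $L_{\rm mean}\ge-\tilde O(T^{1/(k+1)})-C/(1-\beta_2)$;

*(b)* $\mathbb E\min_{t\le T}L(\theta_t)\ge-\tilde O(T^{1/(k+1)})-C/(\gamma_*-\beta_2)$, *provided* $\beta_2<\gamma_*$;

*(c)* $\mathbb E\min_{t\le T}L(\theta_t)\ge-\tilde O(T^{1/2})-C/(1-\beta_2)$.

*Conversely, for every $\beta_2$, a constant learning rate makes both $L_{\rm mean}$ and $L_{\rm final}$ at most $-\tilde\Omega(T^{1/(k+1)})$.*

The proviso in (b) holds for every $\beta_2$ if $\gamma=0$ or $1/\gamma\in\mathbb N$. It also holds whenever $\gamma\le1-\beta_2$.

**Theorem 3.3 (Repulsion).** *Let $\gamma<0$ satisfy (1), and let $1/(1-\beta_2)=\lceil\log^2T\rceil^{2k+20}$. There are two deterministic admissible schedules which give, respectively,*

$$L_{\rm mean}\le-\tilde\Omega(T^{2/(k+1)})\qquad\text{and}\qquad L_{\rm final}\le-\kappa T.$$

*Conversely, every $\beta_2$ and every schedule with values in $(0,1]$ give $L_{\rm mean}\ge-CT^{2/(k+1)}$ and $L_{\rm final}\ge-CT$.*

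With this $\beta_2$, the term $C/(1-\beta_2)$ in Theorem 3.2 is polylogarithmic. The separation therefore holds with the same averaging window and the same force strength on both sides. The proofs are in Appendices A–C.

## 4 Related works

**Sign methods.** The observation that sign steps can conserve $x+y$ is due to Karimireddy et al. [3]. Parshakova et al. [4] extend their nonsmooth counterexample to momentum. Zhang et al. [5] exhibit a stalled sign orbit in a V-shaped valley. They also find a two-cycle of normalized gradient descent whose speed is inversely proportional to the sharpness.

These are the closest results, and they concern noiseless dynamics without a self-force. In our smooth, noisy valley the optimizer does descend. We find the optimal exponent of that descent over all admissible schedules.

**Valley-like landscapes.** Wen et al. [6] and Lu et al. [7] prove that gradient descent and heavy-ball momentum track valleys of bounded sharpness. Liu et al. [8] describe entropic trapping in axis-aligned narrowing valleys, using an equilibrium approximation. The one-third law of [9] has a different cause, namely the saturation of softmax.

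**Symmetry and slow memory.** Gradient identities arising from rescaling symmetries, and their evolution under momentum, appear in [10, 11]. Lemma B.2 adapts that idea to sign steps. Repulsion from an average acts as a slow momentum of the updates, in the spirit of SlowMo [12] and AdEMAMix [13].

## 5 Discussion

In the physical picture of [1], attraction is meant to counter the entropic force that pushes a bouncing particle out of the narrow region. Our proof finds a second obstacle, which is low mobility. The walls mask the slope of the floor, so forward steps become rare. Repulsion restores mobility by making the particle propel itself.

The results are asymptotic, and the logarithmic factors are large. They do not exclude useful gains from attraction at finite $T$, and they say nothing about the GPT-2 experiments of [1]. We do not treat Adam, weight decay, independent noise in each coordinate, or several sharp directions.

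One gap remains within the model. For fixed $\beta_2\ge\gamma_*$, we only locate the final-loss exponent under attraction between $1/(k+1)$ and $1/2$. In that case attraction may overshoot when it undoes a backward step.

## Appendix A. Basic estimates

Let $\ell=\lceil\log^2T\rceil$, $\Delta z_t=z_{t+1}-z_t$, $z^\pm=\max(\pm z,0)$ and $W_t=W(\theta_t)$. A quantity is *negligible* if it decays faster than every power of $T$. Since $\|\Delta\theta_t\|\le3\eta_t$, all losses and gradients are polynomially bounded in $T$. Events of negligible probability therefore do not affect our expectation bounds.

Set $A=\cos\phi+\sin\phi$, $B=\cos\phi-\sin\phi$, and

$$p=(x+y)/2=(Au+Bv)/2.$$

The diagonal $(1,1)$ has $(u,v,p)=(A,B,1)$, and $(-1,1)$ has $(u,v,p)=(-B,A,0)$. By (1), $|\gamma|<1$ and $|\gamma|\ne B/A$. The two terms of the update thus cannot cancel in $v$, and

$$|\Delta v_t|\ge\kappa\eta_t.\tag{2}$$

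Let $(U_t,V_t)$ be the $(u,v)$ components of $m_t$. Let $e_t=-p(\operatorname{sign}m_t)\in\{0,\pm1\}$, so that $e_t=1$ is a forward step and $e_t=0$ is a bounce. Inspecting the four quadrants gives

$$\begin{aligned}e_t=0&\ \Longrightarrow\ \operatorname{sign}m_t=\operatorname{sign}(V_t)\,(-1,1),\\ e_t\ne0&\ \Longrightarrow\ \operatorname{sign}U_t=-e_t\ \text{ and }\ |V_t|\le C|U_t|.\end{aligned}\tag{3}$$

For $u\ne0$, put $w=kv/(2u)$. Then

$$\partial_uL-w\,\partial_vL=-c.\tag{4}$$

Finally, the lag $D_t=p(\theta_t-\hat\theta_t)$ satisfies

$$D_{t+1}=\lambda_t(D_t+\Delta p_t),\qquad\lambda_t=\frac{\beta_2(1-\beta_2^t)}{1-\beta_2^{t+1}}\in[0,\beta_2].\tag{5}$$

The next three lemmas hold for either sign of $\gamma$ and every admissible schedule.

**Lemma A.1 (Descent over a block).** *There are a constant $\epsilon>0$ and an event $\mathcal G$, whose complement has negligible probability, on which $|\xi_t|\le\ell$ for all $t\le T$ and the following holds. Let $s<t\le T$, $g=\nabla L(\theta_s)$ and $b=\sum_{s\le j<t}\eta_j$. Suppose that $\|g\|\ge1/T$, that $b\ge\frac12\ell^3\max_{s\le j<t}\eta_j$, and that*

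$$\|\nabla L(\theta_j)-g\|\le\|g\|/\ell^2\qquad\text{for }\max(0,s-\ell)<j<t.$$

*Then $\langle g,\theta_t-\theta_s\rangle\le-\epsilon b\|g\|$.*

*Proof.* Choose $\epsilon$ with $|\gamma|+5\epsilon<\mu$. For $j\ge\ell$, put $S_j=\sum_{0\le i<\ell}\beta_1^i\xi_{j-i}$. Let $\chi_j=1$ if $j\ge\ell$ and $S_j\ge\ell^{-1/2}$, and let $\chi_j=-1$ otherwise. The infinite sum in (1) has a density, so $\mathbb E\chi_j=\mu+o(1)$ for $j\ge\ell$.

Within a residue class modulo $\ell$, these variables are independent. Apply Hoeffding's inequality to each class in each subinterval of $[\ell,T]$ of length at least $\ell^2$, and take a union bound. Outside an event of negligible probability, every interval $I\subset[1,T]$ then satisfies

$$\sum_{j\in I}(\chi_j-|\gamma|-3\epsilon)\ge-4\ell^2.\tag{6}$$

Let $\mathcal G$ be the event that (6) holds for all $I$ and that $\max_{t\le T}|\xi_t|\le\ell$.

If $s\le j<t$ and $\chi_j=1$, then $\|m_j-S_jg\|\le C\|g\|/\ell$, because gradients at least $\ell$ steps old contribute negligibly. Hence

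$$\langle g,\operatorname{sign}m_j\rangle\ge\|g\|_1-2\|m_j/S_j-g\|_1\ge(1-\epsilon)\|g\|_1.$$

For either value of $\chi_j$, it follows that $\langle g,\Delta\theta_j\rangle\le-\eta_j\|g\|_1(\chi_j-|\gamma|-\epsilon)$.

Each set $\{j\in[s,t):\eta_j>z\}$ is an interval. Integrating (6) over $z$ gives

$$\sum_{s\le j<t}\eta_j(\chi_j-|\gamma|-\epsilon)\ge2\epsilon b-4\ell^2\max_{s\le j<t}\eta_j\ge\epsilon b.\qquad\square$$

Since $\|\theta_t-\theta_s\|\le3b$, every unit vector $n$ within angle $o(1)$ of $g$ also satisfies

$$\langle n,\theta_t-\theta_s\rangle\le-\epsilon b/2.\tag{7}$$

Expanding $U_t$ in (3) shows that, on $\mathcal G$ and for $t>\ell$,

$$e_t\ne0\ \Longrightarrow\ |V_t|\le C\ell\Big(1+\sum_{i=0}^{\ell}\beta_1^i|u_{t-i}|^{k-1}v_{t-i}^2\Big).\tag{8}$$

**Lemma A.2 (Confinement).** *On $\mathcal G$, if $u_t\ge\ell^8$ then $|v_t|\le2\ell^6$.*

*Proof.* Define

$$Z=\min\{|u|,\ |v|,\ (|u|^kv^2/\ell)^{1/(k+2)}\}.$$

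If $u\ge\ell^8$ and $|v|>2\ell^6$, then $Z>2\ell^6$. It therefore suffices to prove $Z\le2\ell^6$ at all times.

Split time into blocks whose learning rates sum to a number in $[\ell^3,\ell^3+1]$, allowing a shorter last block. During a block and the preceding $\ell$ steps, the iterate moves by $O(\ell^3)$. If $Z\ge\ell^6$ anywhere in this range, then $u$, $v$ and $Z$ vary there by factors $1+O(\ell^{-3})$.

It is thus enough to show that $Z$ decreases over a full block $[s,t)$ with $Z_s\ge\ell^6$. On such a block, $\nabla W=W\cdot(k/u,2/v)$ has norm at least $\ell$ and relative variation $O(\ell^{-3})$. Lemma A.1 applies, and $\nabla W$ is within angle $o(1)$ of $g$ along the segment from $\theta_s$ to $\theta_t$. By (7), $W$ decreases, and so does the third term of $Z$.

If $Z_s=|v_s|$, then $|u_s|^k\ge\ell|v_s|^k$. In this case $g$ is within angle $o(1)$ of the direction of increasing $|v|$, and (7) shows that $|v|$ decreases. If $Z_s=|u_s|$, then $v_s^2\ge\ell u_s^2$, and $|u|$ decreases for the same reason. In every case, the term attaining the minimum decreases. $\square$

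**Lemma A.3 (Cancellation is rare).** *Let $t\ge2$, and let $r\ge0$ be $\mathcal F_{t-2}$-measurable. On $\{u_{t-1}\ge6\}$,*

$$\mathbb P(|V_t|\le r\mid\mathcal F_{t-2})\le\frac{Cr}{u_{t-1}^k\eta_{t-1}}.$$

*Proof.* Given $\mathcal F_{t-2}$, there are four candidates $(u',v')$ for $\theta_t$, one for each value of $\operatorname{sign}m_{t-1}$. When a given candidate occurs, $V_t$ equals

$$\beta_1^2V_{t-2}+a\beta_1u_{t-1}^kv_{t-1}\,\xi_{t-1}+a(u')^kv'\,\xi_t.$$

We have $u'\ge u_{t-1}/2$, and (2) gives $\max(|v_{t-1}|,|v'|)\ge\kappa\eta_{t-1}$. One of the two independent noises therefore has a coefficient of size at least $\kappa u_{t-1}^k\eta_{t-1}$. Conditionally on $\mathcal F_{t-2}$, the displayed expression has density at most $C/(u_{t-1}^k\eta_{t-1})$. Take a union bound over the four expressions. $\square$

## Appendix B. Proof of the Zeno bound

**Lemma B.1 (Attraction alone makes bounded progress).** *Let $\gamma\ge0$ and $s\le t\le T$. Then*

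$$p_t-p_s\le\sum_{s\le j<t}\eta_j|e_j|+\frac C{1-\beta_2}.\tag{9}$$

*If $\beta_2<\gamma_*$, then also*

$$p_t-p_s\le\sum_{s\le j<t}\eta_je_j^++\frac C{\gamma_*-\beta_2}.\tag{10}$$

*Proof.* The case $\gamma=0$ is immediate. Otherwise, put $h_j=\gamma\eta_j$ and $f_j=p(\operatorname{sign}(\theta_j-\hat\theta_j))\in\{0,\pm1\}$. Then $\Delta p_j=\eta_je_j-h_jf_j$, and $f_j=-1$ implies $D_j<0$.

Take $N=\lceil1/\gamma\rceil$ for (9), and $N=\lfloor1/\gamma\rfloor$ for (10). Set $\rho=\beta_2/\min(1,\gamma N)\in[\beta_2,1)$, and define

$$n_j=\lceil D_j^-/h_j\rceil,\qquad\Phi_j=p_j+h_jn_j,\qquad n_j'=n_j+f_j+Ne_j^-.$$

The integer $n_j+f_j$ is nonnegative. By (5),

$$D_{j+1}^-\le\beta_2\big(h_j(n_j+f_j)+\eta_je_j^-\big)\le\rho h_jn_j'.$$

We claim that

$$h_{j+1}n_{j+1}\le h_jn_j'+C|\Delta\eta_j|/(1-\rho).$$

There are three cases.

- If $\eta_{j+1}<\rho\eta_j$, the left side is at most $D_{j+1}^-+h_{j+1}\le h_jn_j'+\eta_j$. Moreover, $\eta_j\le|\Delta\eta_j|/(1-\rho)$.
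- If $\rho\eta_j\le\eta_{j+1}\le\eta_j$, then $n_{j+1}\le n_j'$ and $h_{j+1}\le h_j$.
- If $\eta_{j+1}>\eta_j$, again $n_{j+1}\le n_j'$. The schedule has not yet decreased, so (5) gives $|D_j|\le2\eta_j/(1-\beta_2)$. Hence $n_j'\le C/(1-\rho)$.

The claim follows, and it yields

$$\Delta\Phi_j\le\eta_j\big(e_j^++(\gamma N-1)e_j^-\big)+C|\Delta\eta_j|/(1-\rho).$$

Sum over $j$, using $\sum_j|\Delta\eta_j|\le2$, $p_t\le\Phi_t$ and $\Phi_s\le p_s+3/(1-\beta_2)$. For (9), we have $\gamma N-1\le1$ and $\rho=\beta_2$. For (10), we have $\gamma N-1\le0$ and $1-\rho\ge\gamma_*-\beta_2$. $\square$

The bound (8) contains the entropic force $\partial_uW$, which can be much larger than $c$. The next lemma removes this term for forward steps, even when the noise takes negative values.

**Lemma B.2 (Forward steps).** *On $\mathcal G$, if $u_{t-1}\ge T^{1/(k+1)}$ and $e_t=1$, then $|V_t|\le C\ell$.*

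*Proof.* For $t-\ell\le j\le t$, we have $u_j\ge u_{t-1}/2$, and Lemma A.2 gives $w_j=o(1)$. Put $J_j=U_j-w_jV_j$. By (4),

$$J_{j+1}=\beta_1(J_j-V_j\Delta w_j)-c\xi_{j+1},\qquad \Delta w_j=\frac{k}{2u_{j+1}}\Big(\Delta v_j-\frac{v_j}{u_j}\Delta u_j\Big).$$

If $e_j=0$, then (3) gives $\operatorname{sign}(V_j)\Delta v_j\le-(1-|\gamma|)A\eta_j$. The other term in the bracket is $o(\eta_j)$, so $V_j\Delta w_j\le0$.

If $e_j\ne0$, then (3) gives $J_j=(1+o(1))U_j$, and hence $|V_j\Delta w_j|=o(|J_j|)$.

In both cases,

$$J_{j+1}^-\le\tfrac{1+\beta_1}2J_j^-+c\ell.$$

Since $J_{t-\ell}$ is polynomially bounded, $\ell$ iterations give $J_t^-\le C\ell$. When $e_t=1$, both $U_t$ and $J_t$ are negative. Therefore $|V_t|\le C|U_t|\le CJ_t^-\le C\ell$. $\square$

**Proof of Theorem 3.2 (a)–(c).** Let $u^*=\max_{t\le T}u_t$ and $H=\sum_{t\le T}W_t$. Fix $R\ge T^{1/(k+1)}$ and put $I_t=\mathbf 1\{u_{t-1}\ge R\}$ for $2\le t\le T$.

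Suppose that $u^*>2R$ is attained at time $t$, and let $s$ be the last earlier time with $u_s\le2R$. Then $I_j=1$ for $s\le j\le t$. On $\mathcal G$, Lemma A.2 gives $u_t-u_s=(2/A)(p_t-p_s)+O(\ell^6)$. By (9),

$$u^*\le CR+C\sum_{t=2}^TI_t\eta_t|e_t|+\frac C{1-\beta_2}.\tag{11}$$

This also holds if $u^*\le2R$. When $\beta_2<\gamma_*$, (10) gives the same bound with $e_t^+$ in place of $|e_t|$ and $\gamma_*-\beta_2$ in place of $1-\beta_2$.

For any $\mathcal F_{t-2}$-measurable thresholds $r_t$, Lemma A.3 and $\eta_t\le2\eta_{t-1}$ give

$$\mathbb E\sum_tI_t\eta_t\mathbf 1\{|V_t|\le r_t\}\le C\,\mathbb E\sum_tI_t\frac{r_t}{u_{t-1}^k}.\tag{12}$$

*Part (b).* Take $R=(\ell^2T)^{1/(k+1)}$. Lemma B.2 allows $r_t=C\ell$ for forward steps, so (12) is at most $C\ell T/R^k\le CR$. Use $L(\theta_t)\ge-cu^*$.

*Part (c).* Take $R=T^{1/2}$. By (8) and Lemma A.2, the threshold $r_t=C\ell^{13}u_{t-1}^{k-1}$ covers every step with $I_t|e_t|=1$. Then (12) is at most $C\ell^{13}T^{1/2}$.

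*Part (a).* Take $R=(\ell^2T)^{1/(k+1)}$. When $I_t=1$, define the $\mathcal F_{t-2}$-measurable quantity

$$Q_t=u_{t-1}^k\eta_{t-1}^2+\sum_{i=1}^\ell\beta_1^iW_{t-i}.$$

Then $W_t\le CQ_t$, so (8) allows $r_t=C\ell(1+Q_t/R)$. By (2), $u_{t-1}^k\eta_{t-1}^2\le C(W_{t-1}+W_t)$, and hence $\sum_tI_tQ_t\le CH$. Now (11) and (12) give

$$\mathbb Eu^*\le CR+\frac{C\,\mathbb EH}{\ell T}+\frac C{1-\beta_2}.$$

The wall loss absorbs the middle term:

$$L_{\rm mean}\ge\frac{\mathbb EH}T-c\,\mathbb Eu^*\ge-CR-\frac C{1-\beta_2}.\qquad\square$$

The converse follows from a standard small-step descent argument. Put

$$\alpha=\ell^{-2}T^{-k/(k+1)}.$$

**Lemma B.3 (Constant rate).** *Let $\gamma$ have either sign, and let $\eta_j=\alpha$ for $j\le T_0$, where $T/3\le T_0\le T$. On $\mathcal G$,*

$$L(\theta_{s+\ell^3})\le L(\theta_s)-\kappa\alpha\ell^3\qquad\text{whenever }s+\ell^3\le T_0.$$

*Consequently, $L(\theta_s)\le1-\kappa\alpha s$ for $s\le T_0$.*

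*Proof.* In the ball of radius $3\alpha T$, the Hessian has norm at most $C(\alpha T)^k\le C\ell^{-6}/\alpha$. The gradient thus changes by $O(\ell^{-3})$ over $2\ell^3$ steps. Lemma A.1 and Taylor's theorem give the claimed decrease whenever $\|\nabla L(\theta_s)\|$ is bounded below by a positive constant.

This holds for $\alpha s\le2$ by compactness, since $L$ has no critical point. As $L(\theta_s)=o(1)$ for $s\le\ell^3$, there is a constant $\delta>0$ such that $L(\theta_s)\le-\delta$ for $1\le\alpha s\le2$.

On $\{L\le-\delta\}$, we have $u\ge\delta/c$ and $v^2\le2c/(au^{k-1})$. Thus $w$ is bounded there, and (4) bounds the gradient from below. Induction on $s$ finishes the proof. $\square$

Taking $T_0=T$ completes the proof of Theorem 3.2.

## Appendix C. Proof of the repulsion theorem

Let $\gamma<0$, and set

$$\bar\alpha=\ell^{2k+4}\alpha,\qquad\tau=\frac1{1-\beta_2}=\ell^{2k+20},\qquad d=\alpha T.$$

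Note that $d^k\bar\alpha=\ell^2$ and $\alpha\tau=\ell^{16}\bar\alpha$.

Use the rate $\alpha$ until $T_0=\lfloor T/2\rfloor$. Then set $\eta_{t+1}=\min(2\eta_t,\bar\alpha)$ until the first time $T_1$ with $\eta_{T_1}=\bar\alpha$. This ramp takes $O(\log\ell)$ steps and moves the iterate by $O(\bar\alpha)$.

For $t\ge T_1$, put $d_t=d+\sum_{T_1\le j<t}\eta_j$. We allow any deterministic admissible continuation such that

$$|\log(\eta_{t+1}/\eta_t)|\le\frac1{2\tau},\qquad d_t^k\eta_t\ge\ell^2.\tag{13}$$

**Lemma C.1 (Self-propulsion).** *Outside an event of negligible probability, $L(\theta_t)\le1$ for $t\le T_1$, and*

$$\kappa d_t\le u_t\le Cd_t,\qquad|v_t|\le3\ell^6\eta_t\qquad\text{for }T_1\le t\le T.$$

*Proof.* All pathwise statements below are on $\mathcal G$.

*Step 1: contraction toward the floor.* Consider a block $[s,s+\ell^3]$ contained in $[T/4,T_0]$ or in $[T_1,T]$. Suppose that

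$$\ell^6\eta_s\le|v_s|\le u_s/\ell,\qquad u_s^k|v_s|\ge\ell.$$

During the block and the preceding $\ell$ steps, $u$ and $v$ vary by factors $1+O(\ell^{-3})$. The gradient has relative variation $O(\ell^{-3})$ and is within angle $o(1)$ of the direction of increasing $|v|$. Lemma A.1 and (7) give

$$|v_{s+\ell^3}|\le|v_s|-\kappa\ell^3\eta_s.\tag{14}$$

*Step 2: building the lag.* For $T/4\le s\le T_0$, Lemma B.3 gives $L(\theta_s)\le-\kappa d$. Hence $u_s\asymp d$ and $|v_s|=o(1)$. Inequality (14) applies whenever $|v_s|\ge\ell^6\bar\alpha$.

Since $\alpha T\to\infty$, $|v|$ falls below this level before time $T/3$. Each later block before $T_0$ either starts below the level or decreases $|v|$. Including the ramp, we obtain

$$|v_j|\le2\ell^6\bar\alpha,\qquad W_j\le C\ell^{14}\bar\alpha\qquad\text{for }T/3\le j\le T_1.\tag{15}$$

Together with Lemma B.3, this gives $L(\theta_j)\le1$ up to time $T_1$. In the range of (15), it also gives $p_j=-\frac A{2c}L(\theta_j)+O(\ell^{14}\bar\alpha)$.

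Iterate Lemma B.3 from $j$ for as long as it applies. The remaining steps up to $T_1$ move $p$ by $O(\bar\alpha)$, so

$$p_{T_1}-p_j\ge\kappa\alpha(T_1-j)-C\ell^{14}\bar\alpha.$$

Average this inequality with the weights defining $\hat\theta_{T_1}$. Times before $T/3$ contribute negligibly, and the mean of $T_1-j$ is $(1+o(1))\tau$. Therefore

$$D_{T_1}\ge(\kappa\ell^{16}-C\ell^{14})\bar\alpha\ge\ell^7\bar\alpha.$$

*Step 3: cancellations are sparse.* For $t\ge T_1$, define

$$\mathcal E_t=\big\{u_{t-1}\ge d_t/\log\ell,\quad|V_t|\le\ell^{3/2}(1+\ell^{12}d_t^{k-1}\eta_t^2)\big\}\in\mathcal F_t.$$

By Lemma A.3 and (13),

$$\mathbb P(\mathcal E_t\mid\mathcal F_{t-2})\le C(\log\ell)^k\ell^{3/2}\big(\ell^{-2}+\ell^{12}/d\big)=o(1).$$

Apply Azuma's inequality separately to even and odd times, and take a union bound over windows. Outside an event of negligible probability, at most $|\gamma|\ell^3/4$ of the events $\mathcal E_t$ occur in any $\ell^3$ consecutive steps. We assume this from now on.

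*Step 4: the lag sustains itself.* We show by induction that, at the times $s=T_1+i\ell^3\le T$,

$$p_s\ge p_{T_1}+\tfrac{|\gamma|}2(d_s-d),\qquad|v_s|\le2\ell^6\eta_s,\qquad D_s\ge\ell^7\eta_s.\tag{16}$$

Step 2 gives (16) at $T_1$. Assume that it holds at all such times up to $s$. Within a block, the rate varies by a factor $1+O(\ell^3/\tau)$. Thus $u_j\asymp d_j$ and $|v_j|\le3\ell^6\eta_j$ for $T_1\le j\le\min(s+\ell^3,T)$, which are the bounds in the lemma.

Fix $j$ in the current block. By (13) and (15),

$$|v_i|\le3\ell^6\eta_je^{(j-i)/(2\tau)}\qquad\text{for }T/3\le i\le j.$$

The weight of $\theta_i$ in $\hat\theta_j$ is at most $2\tau^{-1}e^{-(j-i)/\tau}$. Earlier times contribute negligibly, whereas $\eta_j\ge T^{-k}$ by (13). Hence $|v(\theta_j-\hat\theta_j)|\le C\ell^6\eta_j$.

On the other hand, $\lambda_j\ge1-2/\tau$, so (5) gives $D_j\ge\ell^7\eta_j/2$. The vector $\theta_j-\hat\theta_j$ is therefore within angle $o(1)$ of the positive $u$ axis. Its sign is $(1,1)$, and

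$$\Delta p_j=\eta_j(|\gamma|+e_j).$$

By (8), $e_j\ne0$ implies $\mathcal E_j$. Step 3 now shows that $p$ gains at least $(\frac34-o(1))|\gamma|\ell^3\eta_s$ over a full block. This preserves the first inequality in (16).

The third inequality is preserved because $\tau\ge\ell^{24}$ and, by (5),

$$D_{s+\ell^3}\ge\big(1-O(\ell^3/\tau)\big)D_s+\tfrac12|\gamma|\ell^3\eta_s\ge\ell^7\eta_{s+\ell^3}.$$

The second is immediate if $|v_s|<\ell^6\eta_s$. Otherwise (14) applies, and its decrease exceeds the change $O(\ell^9\eta_s/\tau)$ in the bound. $\square$

**Proof of Theorem 3.3.**

*Mean loss.* After $T_1$, raise the rate as fast as (13) allows to

$$\eta^*=\ell^{-5}T^{-(k-1)/(k+1)},$$

and hold it there. The rise takes $O(\tau\log T)$ steps. The second condition in (13) holds because $d_t\ge d$ and $\eta_t\ge\bar\alpha$. By Lemma C.1, for $t\ge T_1$,

$$W_t/u_t\le C\ell^{12}(\eta^*T)^{k-1}(\eta^*)^2=C\ell^{12-5(k+1)}=o(1).$$

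Hence $L(\theta_t)\le-\kappa d_t$ for these times. Averaging gives

$$L_{\rm mean}\le-\kappa\eta^*T=-\kappa\ell^{-5}T^{2/(k+1)}.$$

*Final loss.* Raise the rate in the same way to $1$ and hold it. During the last $O(\tau\log T)$ steps, lower it geometrically to $\eta_T=T^{-k/2}$, respecting the first condition in (13). The second condition holds during the decay because $d_t\asymp T$. Lemma C.1 gives $u_T\ge\kappa T$ and $W_T\le C\ell^{12}$, so $L_{\rm final}\le-\kappa T$.

*Optimality.* For any rates in $(0,1]$, we have $L(\theta_T)\ge-cu_T\ge-3cT$.

For the mean loss, fix a trajectory. We may assume $u^*\ge12$, since otherwise every loss is at least $-12c$. Let $u^*$ be attained at time $t$, and let $[s,t]$ be the longest interval ending at $t$ on which $u\ge u^*/2$. Then $\sum_{s\le j<t}|\Delta u_j|\ge u^*/4$. By (2) and the Cauchy–Schwarz inequality,

$$\sum_{j=s}^tv_j^2\ge\frac14\sum_{s\le j<t}(\Delta v_j)^2\ge\frac{\kappa(u^*)^2}T.$$

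Consequently,

$$\frac1T\sum_{j=1}^TL(\theta_j)\ge\frac{\kappa(u^*)^{k+2}}{T^2}-cu^*\ge-CT^{2/(k+1)}.\qquad\square$$
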